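\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\UT}{\mathrm{UT}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Short proofs on the volume of comparable pairs]{Short proofs on the volume of comparable pairs under majorization and UT-majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X,Y$ be independent uniform points in the simplex of probability $n$-vectors. How often can $Y$ be mapped to $X$ by a doubly stochastic matrix, or by an upper-triangular stochastic matrix, and what is the best success probability when the conversion is allowed to fail? We give short proofs of the two main theorems of Cunden, Czartowski, Gramegna and de Oliveira Junior on these questions. For majorization, the probability of comparability tends to $0$ by the central limit theorem for i.i.d.\ vectors, and the success probability tends to $1$, with mean error $O(1/\log n)$, by a variance bound and the triangle inequality. For upper-triangular majorization, the exact finite-$n$ law follows by induction on $n$ from one elementary integral.
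\end{abstract}

\maketitle

\section{Introduction}

In several quantum resource theories, convertibility between states is decided by an order relation on probability vectors. The best known example is Nielsen's majorization criterion for entanglement~\cite{Nie99}. This leads one to ask whether two states drawn at random are likely to be comparable and, if they are not, how close they come to it.

Let $\Delta_{n-1}$ be the simplex of probability row vectors with $n$ components, and let $\mathcal S$ be a semigroup of row stochastic matrices containing the identity. One writes $x\prec^{\mathcal S}y$ if $x=yM$ for some $M\in\mathcal S$. The \emph{maximal success probability of conversion} of $y$ into $x$ is
\[
\Pi_{\mathcal S}(x,y)=\max\bigl\{p\in[0,1]\colon px+(1-p)z\prec^{\mathcal S}y\ \text{ for some } z\in\Delta_{n-1}\bigr\}.
\]
Cunden, Czartowski, Gramegna and de Oliveira Junior~\cite{CCGO25} studied these objects at random pairs of states for two semigroups. The purpose of this note is to give simpler proofs of their two main theorems.

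\subsection{Majorization}
For the semigroup of doubly stochastic matrices we write $\prec$ and $\Pi$.

\begin{mainthm}[\cite{CFFG21,CCGO25}]\label{main:maj}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$. Then
\begin{equation}\label{eq:A1}
\lim_{n\to\infty}P(X\prec Y)=0,
\end{equation}
and, for every $\epsilon>0$,
\begin{equation}\label{eq:A2}
\lim_{n\to\infty}P\bigl(\Pi(X,Y)<1-\epsilon\bigr)=0.
\end{equation}
\end{mainthm}

The earlier proofs of~\eqref{eq:A1} approximate the smallest components by an integrated random walk and then study its persistence~\cite{CFFG21,JKM24}. Ours uses no order statistics. We remove the normalisation of $X$ and $Y$ at the cost of a factor $2$, and apply the central limit theorem to finitely many convex test functions. The idea of using such test functions comes from the work of Jain, Kwan and Michelen on Wishart spectra~\cite{JKM24}.

The proof of~\eqref{eq:A2} in~\cite{CCGO25} uses Bernstein's inequality and a union bound over $n$ partial sums. We control all the partial sums by a single random variable and estimate its mean. This also gives the rate $E[1-\Pi(X,Y)]=O(1/\log n)$.

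\subsection{Upper-triangular majorization}
For the semigroup of upper-triangular stochastic matrices we write $\prec^{\UT}$ and $\Pi_{\UT}$.

\begin{mainthm}[\cite{CCGO25}]\label{main:UT}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$. Then
\begin{equation}\label{eq:B1}
P(X\prec^{\UT}Y)=\frac1n,
\end{equation}
and
\begin{equation}\label{eq:B2}
P\bigl(\Pi_{\UT}(X,Y)\le t\bigr)=
\begin{cases}
0&\text{if } t\le0,\\
\left(1-\frac1n\right)t&\text{if } 0<t<1,\\
1&\text{if } t\ge1.
\end{cases}
\end{equation}
\end{mainthm}

In~\cite{CCGO25}, formula~\eqref{eq:B2} comes from two applications of Bolshev's recursion, followed by a cancellation among iterated integrals. We delete the last coordinate and use induction on $n$. The answer is linear in $t$ because a certain product of two independent random variables is uniform.

\subsection{Outline of the paper}
Section~\ref{sec:background} collects the classical facts that we need. Sections~\ref{sec:comp} and~\ref{sec:conv} state the results on comparability and on conversion, and relate them to earlier work. The proofs are in Section~\ref{sec:proofs}. A closing remark, not needed for the two theorems, combines our argument with a result of~\cite{DDG13} to give $P(X\prec Y)=O(n^{-1/4})$.

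\section{Background}\label{sec:background}

\subsection{Monotones}
Let $x^\downarrow$ be the nonincreasing rearrangement of $x$. For $0\le k\le n$ put
\[
\phi_k(x)=x_1^\downarrow+\dots+x_k^\downarrow,\qquad \phi_k^{\UT}(x)=x_1+\dots+x_k .
\]
For $x,y\in\Delta_{n-1}$ we have
\begin{equation}\label{eq:criteria}
x\prec y\iff\phi_k(x)\le\phi_k(y)\ \text{ for all }k,\qquad
x\prec^{\UT}y\iff\phi^{\UT}_k(x)\le\phi^{\UT}_k(y)\ \text{ for all }k.
\end{equation}
The first equivalence is the theorem of Hardy, Littlewood and P\'olya~\cite[Ch.~2]{MOA11}. The second is also known (see~\cite{CCGO25}) and is quickly checked. An upper-triangular matrix never moves mass to a smaller index, which gives one direction. Conversely, cut $[0,1)$ into consecutive intervals $I_i$ of lengths $y_i$, and also into consecutive intervals $J_j$ of lengths $x_j$. Put $M_{ij}=|I_i\cap J_j|/y_i$, or $M_{ij}=\delta_{ij}$ if $y_i=0$. Then $M$ is stochastic and $x=yM$. It is upper triangular because the inequalities place $J_j$ to the left of $I_i$ whenever $j<i$.

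If $x=yM$ with $M$ doubly stochastic and $f$ is convex, then $f(x_j)\le\sum_iM_{ij}f(y_i)$ by Jensen's inequality. Summing over $j$ gives
\begin{equation}\label{eq:jensen}
x\prec y\ \Longrightarrow\ \sum_{i=1}^n f(x_i)\le\sum_{i=1}^n f(y_i).
\end{equation}

\subsection{Uniform points in the simplex}
We use four textbook facts; see, e.g., \cite[Ch.~V]{Dev86}. Here $X$ and $D$ denote uniform points in $\Delta_{n-1}$.
\begin{enumerate}
\item[(U1)] If $Z_1,\dots,Z_n$ are i.i.d.\ exponential with rate $1$ and $T=\sum_iZ_i$, then $Z/T$ is uniform in $\Delta_{n-1}$ and independent of $T$.
\item[(U2)] Each $D_j$ has mean $1/n$ and variance $\frac{n-1}{n^2(n+1)}\le n^{-2}$, and distinct components are negatively correlated.
\item[(U3)] (R\'enyi's representation~\cite{Ren53}.) The vector $X^\downarrow$ has the law of $\bigl(\sum_{j\ge i}D_j/j\bigr)_{1\le i\le n}$. Indeed, this formula maps $\Delta_{n-1}$ linearly and bijectively onto its subset of nonincreasing vectors, on which $X^\downarrow$ is uniform.
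\item[(U4)] For $n\ge2$, write $X=(B\tilde X,1-B)$ with $B=1-X_n$. Then $\tilde X$ is uniform in $\Delta_{n-2}$ and independent of $B$, and $B$ has density $(n-1)b^{n-2}$ on $(0,1)$. Indeed, the slice of $\Delta_{n-1}$ at $B=b$ is a copy of $b\Delta_{n-2}$.
\end{enumerate}

\section{Comparability of random states}\label{sec:comp}

The limit~\eqref{eq:A1} is due to Cunden, Facchi, Florio and Gramegna~\cite{CFFG21}. They show that the rescaled smallest components converge to a Poisson process. They then prove, by the Lindeberg--Feller theorem and Kolmogorov's zero--one law, that the associated integrated random walk does not stay nonnegative forever. Jain, Kwan and Michelen~\cite{JKM24} made this approach quantitative and obtained the bound $O((n/\log n)^{-1/16})$.

For the harder case of Wishart spectra, the same authors argued differently. They used convex test functions with nearly independent fluctuations, a central limit theorem for linear eigenvalue statistics, and an analysis of the effect of trace normalisation. In Section~\ref{sec:proofA1} we bring this idea to the uniform measure. The new ingredient is a comparison of the two totals in (U1), which disposes of the normalisation and leaves sums of i.i.d.\ variables with explicit correlations.

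For UT-majorization, the probability~\eqref{eq:B1} was computed by Fried~\cite{Fri19} in the language of stochastic dominance. It will be a by-product of our proof of~\eqref{eq:B2}. The following more general form was deduced in~\cite{CCGO25} from a theorem of Sparre Andersen. For completeness we prove it by the classical cyclic shift argument~\cite{Spi56}.

\begin{thm}[\cite{CCGO25}]\label{thm:universal}
Let $n\ge2$, and let $X,Y$ be independent with a common law on $\Delta_{n-1}$ that is absolutely continuous and invariant under permutations. Then $P(X\prec^{\UT}Y)=1/n$.
\end{thm}

\section{Success probability of conversion}\label{sec:conv}

Both conversion probabilities are minima of ratios of monotones. These formulae appear in~\cite{CCGO25} and are analogues of Vidal's formula~\cite{Vid99}. We include a direct proof.

\begin{prop}\label{prop:ratio}
For $x,y\in\Delta_{n-1}$,
\[
\Pi(x,y)=\min_{1\le k\le n}\frac{\phi_k(y)}{\phi_k(x)},\qquad
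\Pi_{\UT}(x,y)=\min_{1\le k\le n}\frac{\phi^{\UT}_k(y)}{\phi^{\UT}_k(x)},
\]
where ratios with zero denominator are omitted.
\end{prop}

\begin{proof}
Since $px+(1-p)z\ge px$ componentwise, \eqref{eq:criteria} shows that no admissible $p$ exceeds the stated minimum. Now let $p$ equal the minimum; the term $k=n$ gives $p\le1$. We must find $z$. For UT-majorization, $z=(0,\dots,0,1)$ works.

For majorization we may assume that $p<1$ and $x=x^\downarrow$. Choose $c>0$ so that the numbers $w_i=\max(px_i,c)$ add up to $1$, and put $z=(w-px)/(1-p)\in\Delta_{n-1}$. Let $r$ be the number of indices with $px_i>c$. For $k\le r$ we have $\phi_k(w)=p\phi_k(x)\le\phi_k(y)$. On the range $r\le k\le n$, the sequence $\phi_k(w)$ is affine and $\phi_k(y)$ is concave. The inequality $\phi_k(w)\le\phi_k(y)$ holds at both ends of this range, hence throughout. Thus $w\prec y$.
\end{proof}

As in~\cite{CCGO25}, we prove~\eqref{eq:A2} by showing that every $\phi_k(X)$ is close to its mean, starting from (U3). We obtain the following bound, which implies~\eqref{eq:A2} by Markov's inequality. Write $H_n=\sum_{j\le n}1/j\ge\log n$.

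\begin{thm}\label{thm:rate}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$. Then
\[
E\bigl[1-\Pi(X,Y)\bigr]\le\frac{C}{H_n},\qquad\text{where }\ C=2\sqrt2\sum_{i\ge1}\frac{H_i}{i^{3/2}}<\infty .
\]
\end{thm}

In the upper-triangular case, the $\phi_k^{\UT}(Y)$ with $k<n$ are distributed as the order statistics of $n-1$ uniform variables. Formula~\eqref{eq:B2} is therefore a two-sample relative of Daniels' theorem~\cite{Dan45} and of Tak\'acs' ballot theorems~\cite{Tak67}. Conditioning on the last order statistic is a familiar device in that subject. We apply it to both samples at once, and do not use those theorems.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the limit~\eqref{eq:A1}}\label{sec:proofA1}
By (U1), write $X=Z/T$ and $Y=Z'/T'$, where the $2n$ variables $Z_i,Z_i'$ are i.i.d.\ exponential and $T,T'$ are the two totals. The event $\{T\ge T'\}$ has probability $1/2$ and is independent of $(X,Y)$. If it occurs and $X\prec Y$, then~\eqref{eq:jensen} gives, for every $\lambda>0$,
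\[
\sum_ie^{-\lambda Z_i}=\sum_ie^{-\lambda TX_i}\le\sum_ie^{-\lambda TY_i}\le\sum_ie^{-\lambda T'Y_i}=\sum_ie^{-\lambda Z_i'} .
\]
Put $\xi_i(\lambda)=e^{-\lambda Z_i'}-e^{-\lambda Z_i}$. It follows that, for any integer $m\ge1$ and any $L>1$,
\begin{equation}\label{eq:iid}
P(X\prec Y)\le2\,P\Bigl(\,\sum_{i=1}^n\xi_i(L^r)\ge0\ \text{ for }r=1,\dots,m\Bigr).
\end{equation}
The functions $\xi_i$ are i.i.d., bounded and centred. From $Ee^{-\lambda Z_1}=1/(1+\lambda)$ we get
\[
\Cov\bigl(\xi_1(\lambda),\xi_1(\nu)\bigr)=\frac{2\lambda\nu}{(1+\lambda)(1+\nu)(1+\lambda+\nu)},
\qquad
\Corr\bigl(\xi_1(\lambda),\xi_1(\nu)\bigr)=\frac{\sqrt{(1+2\lambda)(1+2\nu)}}{1+\lambda+\nu}.
\]
By the central limit theorem in $\mathbb R^m$,
\[
\limsup_{n\to\infty}P(X\prec Y)\le2\,P(G_1\ge0,\dots,G_m\ge0),
\]
where $G$ is a centred Gaussian vector whose covariance matrix is the correlation matrix of $(\xi_1(L^r))_{r\le m}$. As $L\to\infty$ this matrix tends to the identity, so the right-hand side tends to $2\cdot2^{-m}$. Since $m$ is arbitrary, \eqref{eq:A1} follows. \qed

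\subsection{Proof of Theorem~\ref{thm:rate}}
Let $\mu_k=E\phi_k(X)$. By (U2) and (U3),
\begin{equation}\label{eq:moments}
\mu_k=\frac kn\,(1+H_n-H_k)\ge\frac kn\,\frac{H_n}{H_k},
\qquad
\Var X_i^\downarrow\le\frac1{n^2}\sum_{j\ge i}\frac1{j^2}\le\frac2{n^2i},
\end{equation}
where the first inequality uses $H_n-H_k\ge(H_n-H_k)/H_k$. Define
\[
\delta(X)=\sum_{i=1}^n\frac{|X_i^\downarrow-EX_i^\downarrow|}{\mu_i}.
\]
Since $\mu_i\le\mu_k$ for $i\le k$, the triangle inequality gives $|\phi_k(X)-\mu_k|\le\delta(X)\mu_k$ for all $k$ simultaneously. The same holds for $Y$. If $\delta(Y)\le1$, Proposition~\ref{prop:ratio} now yields
\[
\Pi(X,Y)\ge\frac{1-\delta(Y)}{1+\delta(X)}\ge1-\delta(X)-\delta(Y),
\]
and if $\delta(Y)>1$ the resulting bound is trivial. Therefore, by Cauchy--Schwarz and~\eqref{eq:moments},
\[
E\bigl[1-\Pi(X,Y)\bigr]\le2E\delta(X)\le2\sum_{i=1}^n\frac{\sqrt{\Var X_i^\downarrow}}{\mu_i}
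\le\frac{2\sqrt2}{H_n}\sum_{i=1}^n\frac{H_i}{i^{3/2}} .
\]
This proves Theorem~\ref{thm:rate}, and completes the proof of Theorem~\ref{main:maj}. \qed

\subsection{Proof of Theorem~\ref{main:UT}}
Let $R=\Pi_{\UT}(X,Y)$. By Proposition~\ref{prop:ratio}, $0<R\le1$ almost surely. We show by induction on $n$ that $P(R\le t)=(1-1/n)t$ for $0<t<1$. For $n=1$ this holds because $R=1$.

For $n\ge2$, write $X=(B\tilde X,1-B)$ and $Y=(B'\tilde Y,1-B')$ as in (U4), and put $\tilde R=\Pi_{\UT}(\tilde X,\tilde Y)$. The variables $B,B',\tilde R$ are independent, and Proposition~\ref{prop:ratio} gives
\[
R=\min\bigl(1,\,B'\tilde R/B\bigr).
\]
The product $B'\tilde R$ is uniform on $(0,1)$. Indeed, for $0<s<1$, conditioning on $B'$ and using the induction hypothesis,
\[
P(B'\tilde R\le s)=P(B'\le s)+\int_s^1\frac{n-2}{n-1}\,\frac sb\,(n-1)b^{n-2}\,\dd b
=s^{n-1}+s\,(1-s^{n-2})=s .
\]
Hence, for $0<t<1$,
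\[
P(R\le t)=P(B'\tilde R\le tB)=t\,EB=\Bigl(1-\frac1n\Bigr)t .
\]
This proves~\eqref{eq:B2}. Letting $t\uparrow1$ gives $P(X\prec^{\UT}Y)=P(R=1)=1/n$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}
The vector $W=Y-X$ has sum zero, and $X\prec^{\UT}Y$ means that all its partial sums are nonnegative. By absolute continuity, the numbers $\phi_j^{\UT}(W)$, $0\le j\le n-1$, are almost surely distinct. The cyclic shift of $W$ that starts at $W_{j+1}$ has nonnegative partial sums exactly when $\phi_j^{\UT}(W)$ is the smallest of these numbers. So exactly one of the $n$ cyclic shifts has this property. Each shift has the law of $W$, and the claim follows. \qed

\begin{rem}
The comparison of totals also gives a rate in~\eqref{eq:A1}, if one is willing to quote a persistence estimate. Put $D_j=j(X_j^\downarrow-X_{j+1}^\downarrow)$, with $X_{n+1}^\downarrow=0$, and define $D'$ from $Y$ in the same way. By (U3), $D$ and $D'$ are independent uniform points, and they determine whether $X\prec Y$. Realise them as $Z/T$ and $Z'/T'$ by (U1). For $1\le l\le n$, summation by parts gives
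\[
\sum_{j\ge l}(j-l+1)D_j=\sum_{i\ge l}(2i-l)X_i^\downarrow .
\]
The right-hand side is a nonnegative combination of the tail sums $1-\phi_k(X)$. So $X\prec Y$ and $T\ge T'$ imply $\sum_{j\ge l}(j-l+1)(Z_j-Z_j')\ge0$ for all $l$. With $\eta_i=Z_{n+1-i}-Z'_{n+1-i}$ we obtain
\[
P(X\prec Y)\le2\,P\Bigl(\,\sum_{i=1}^k(k-i+1)\eta_i\ge0\ \text{ for }k=1,\dots,n\Bigr).
\]
Dembo, Ding and Gao~\cite[Theorem~1.1]{DDG13} proved that the last probability is $O(n^{-1/4})$ whenever the $\eta_i$ are i.i.d.\ with a density, zero mean and finite variance. Hence $P(X\prec Y)=O(n^{-1/4})$ for independent uniform $X,Y$. This improves the bound of~\cite{JKM24}, which rests on the same estimate. It does not reach the exponent $\approx0.41$ observed numerically in~\cite{CFFG21}.
\end{rem}

\end{document}
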